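\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lc}{\hat L_{\textnormal{c}}}
\newcommand{\Ls}{\hat L_{\textnormal{s}}}
\newcommand{\Nc}{\cN_{\textnormal{c}}}
\newcommand{\ct}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Convergence Proof for Distributed Least Squares with Periodic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of S.~Liu's convergence theorem for a distributed least squares algorithm in which each agent transmits one portion of its estimate per iteration, in cyclic order. The theorem says that, for a small fixed step size, all estimates converge exponentially to a common least squares solution. We work in the variables that the agents store, where the algorithm is a homogeneous linear recursion, and factor out its fixed points. One identity shows that the averaged dynamics is then Hurwitz, continuity of eigenvalues gives convergence, and two conservation laws identify the limit. The diagonalizability assumption of the original theorem is not needed. The tracking theorem for time-varying observation vectors follows in a few lines. A separate argument gives an explicit range of step sizes.
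\end{abstract}

\section{Introduction}\label{sec:intro}

When the rows of a linear algebraic equation (LAE) are spread over a network, the agents that hold them can compute a least squares (LS) solution by exchanging estimates with their neighbors. Several algorithms do so at an exponential rate \cite{WZMC,YGQYW}, but their messages grow with the number of unknowns. This is an obstacle when the bandwidth is fixed.

There are several ways to shorten the messages. The double-layered network of \cite{HMS} divides the columns among additional agents. The algorithms of \cite{LA} and \cite{WRYS} transmit, respectively, one entry and one linear functional of the estimate at a time, and both require an exact solution to exist. The compressed primal-dual flow of \cite{RWYSS} covers LS problems in continuous time, with an exponential rate under strong convexity and small gains. Liu \cite{Liu} introduced the discrete-time scalable distributed least squares (DT-SD-LS) algorithm, which transmits portions of the estimate cyclically and allows the LAE to be both inconsistent and rank deficient.

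The main theorem of that paper, \cite[Theorem~2]{Liu}, establishes exponential convergence for small step sizes, provided that a certain matrix built from the data of all agents is diagonalizable.\footnote{The abstract of the journal article \cite{Liu26} retains this assumption. Our comparisons and theorem numbers refer to the arXiv text \cite{Liu}.} Its proof, the only earlier one known to us, rests on seven lemmas. It passes to a constrained optimization problem from \cite{HMS}, builds error coordinates from a KKT point and square roots of Laplacians, develops properties of semi-Hurwitz and semi-Schur matrices, and applies a kernel-preserving Bauer--Fike theorem.

This paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem~2]{Liu} without those tools and without diagonalizability. The complete argument consists of the proof of Theorem~\ref{thm:main} and two short lemmas. No result of \cite{Liu} is invoked.
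\item We deduce the tracking theorem \cite[Theorem~3]{Liu} from the same lemmas, again without diagonalizability.
\item As a supplement, we give a step size bound in terms of the gains, the number of portions, and the norms of the Laplacians and of the local data blocks.
\end{enumerate}

Several ingredients come from earlier work. From \cite{Liu} we keep the notation, the averaging over one period, the observation that equilibria of the average are fixed by every iteration, and the use of a quadratic form to test eigenvectors. That a Hurwitz average gives stability under fast switching is classical \cite{Gokcek}. Measuring only the distance to a subspace is the viewpoint of semi-contraction theory \cite{JCB}. The identity in Lemma~\ref{lem:hurwitz} is an eigenvector form of Krasovskii's method, which was applied to primal-dual flows in \cite{FP}. The two conservation laws are of the kinds used for proportional-integral optimization \cite{KCM} and dynamic average consensus \cite{ZM}.

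Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:algo} states the algorithm and proves the main theorem, and Section~\ref{sec:tracking} treats tracking. The two lemmas are proved in Section~\ref{sec:technical}. Section~\ref{sec:step} gives the step size bound, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notations}
Let $\cP:=\{1,\ldots,p\}$ and $\cQ:=\{1,\ldots,q\}$. We write $(a_1,\ldots,a_r)$ for a stacked column vector, $\Vert\cdot\Vert$ for the Euclidean norm and its induced norm, $u^\ct$ for the conjugate transpose, and $A^\dagger$ for the pseudo-inverse. For a sequence $f$, put $f^+(k):=f(k+1)$ and $\Delta f:=f^+-f$. A linear map is \emph{Hurwitz} if all its complex eigenvalues have negative real parts.

For a subspace $\cK$ of a Euclidean space $\cX$, let $|\xi|_\cK$ be the distance from $\xi$ to $\cK$. It defines a norm on the quotient $\cX/\cK$. Every linear map $C$ on $\cX$ that vanishes on $\cK$ satisfies
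\begin{equation}\label{eq:dist}
\Vert C\xi\Vert\leq\Vert C\Vert\,|\xi|_\cK .
\end{equation}
We use two textbook facts. The eigenvalues of a matrix depend continuously on its entries. The powers of a matrix tend to zero if and only if its spectral radius is less than $1$, and they then decay exponentially.

\paragraph*{Graph theory}
Let $G$ and $G_{\textnormal c}$ be connected undirected graphs on $\cP$ and $\cQ$, with neighbor sets $\cN(i),\Nc(j)$ and Laplacians $L,L_{\textnormal c}$. Each Laplacian is symmetric and positive semi-definite. Its kernel consists of the constant vectors, and its range of the vectors with zero sum.

\paragraph*{Problem formulation}
Agent $i\in\cP$ holds the $i$-th block of rows $A_i\in\R^{m_i\times n}$, $b_i\in\R^{m_i}$ of an arbitrary LAE $Ax=b$, where $A\in\R^{m\times n}$. The agents communicate over $G$ and seek a LS solution, that is, a minimizer of $\Vert Ax-b\Vert$. Equivalently, they seek a solution of the normal equations
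\begin{equation}\label{eq:normal}
\sum_{i\in\cP}A_i^\top(A_ix-b_i)=0 .
\end{equation}
The unknown is divided into $q$ portions, of sizes $n_1,\ldots,n_q$, each of which fits in one message. Accordingly, $A_i=[A_{i1}\ \cdots\ A_{iq}]$ with $A_{ij}\in\R^{m_i\times n_j}$. Agent $i$ also chooses any splitting $b_i=\sum_{j\in\cQ}b_{ij}$.

\section{The scheduled least squares algorithm}\label{sec:algo}

\subsection{Algorithm formulation}

Agent $i$ stores an estimate $x_i=(x_{i1},\ldots,x_{iq})\in\R^n$ and auxiliary vectors $y_{ij}\in\R^{m_i}$, $z_{ij}\in\R^{n_j}$ for $j\in\cQ$. At iteration $k$, only portion $(k\bmod q)+1$ is transmitted. Let $\sigma_j(k)$ be $1$ for this portion and $0$ for the others, and put
\begin{equation*}
g_{ij}:=\sigma_j\sum_{l\in\cN(i)}(x_{ij}-x_{lj}).
\end{equation*}
With gains $k_P,k_I>0$ and step size $\alpha>0$, the DT-SD-LS algorithm \cite[Algorithm~2]{Liu} is
\begin{subequations}\label{eq:alg}
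\begin{align}
\Delta x_{ij}&=-\alpha\big(A_{ij}^\top y_{ij}+k_Pg_{ij}+k_Iz_{ij}\big),\label{eq:alg_x}\\
\Delta y_{ij}&=A_{ij}\Delta x_{ij}-\alpha\sum_{\ell\in\Nc(j)}(y_{ij}-y_{i\ell}),\label{eq:alg_y}\\
\Delta z_{ij}&=\alpha g_{ij},\label{eq:alg_z}
\end{align}
\end{subequations}
started from $x_{ij}(0)=0$, $y_{ij}(0)=-b_{ij}$, $z_{ij}(0)=0$.

Let $\hat x:=(x_{11},\ldots,x_{p1},\ldots,x_{1q},\ldots,x_{pq})$, and stack $\hat y,\hat z,\hat b$ in the same order. Let $\hat A$ be block diagonal with the blocks $A_{ij}$ in that order, and set
\begin{align*}
\hat L&:=\diag(L\otimes I_{n_j})_{j\in\cQ},\qquad \Lc:=L_{\textnormal c}\otimes I_m,\\
\Ls(k)&:=\diag(\sigma_j(k)L\otimes I_{n_j})_{j\in\cQ}.
\end{align*}
For $S\in\R^{pn\times pn}$, let $M[S]$ be the linear map that sends $\xi=(\hat x,\hat y,\hat z)$ to $(u,v,w)$, where
\begin{subequations}\label{eq:M}
\begin{align}
u&=-\hat A^\top\hat y-k_PS\hat x-k_I\hat z,\label{eq:M_u}\\
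v&=\hat Au-\Lc\hat y,\label{eq:M_v}\\
w&=S\hat x.\label{eq:M_w}
\end{align}
\end{subequations}
With $M(k):=M[\Ls(k)]$, the algorithm \eqref{eq:alg} reads
\begin{equation}\label{eq:sys}
\xi(k+1)=\big(I+\alpha M(k)\big)\xi(k).
\end{equation}
This recursion is $q$-periodic. It is also homogeneous, because $b$ enters only through the initial state. Since $M[S]$ is affine in $S$, the mean of $M(k)$ over a period is $\bar M:=M[\hat L/q]$.

\subsection{Convergence guarantee}

The following is \cite[Theorem~2]{Liu} with its diagonalizability hypothesis deleted.

\begin{theorem}\label{thm:main}
For any $k_P,k_I>0$ there is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0)$, the estimates $x_i(k)$, $i\in\cP$, generated by \eqref{eq:alg} converge exponentially to a common LS solution $x^*$ of $Ax=b$.
\end{theorem}

We do not select a solution in advance and follow the error. We show that the distance to the set of all fixed points decays exponentially. The increments then decay as well, so a limit exists, and only afterwards do we identify it.

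\begin{proof}
\emph{Step 1: conservation laws.} Sum \eqref{eq:alg_z} over $i$ and \eqref{eq:alg_y} over $j$. The terms along each undirected edge cancel, so the quantities
\begin{equation*}
\sum_{i\in\cP}z_{ij}\qquad\text{and}\qquad\beta_i(\xi):=A_ix_i-\sum_{j\in\cQ}y_{ij}
\end{equation*}
are conserved. Write $\beta:=(\beta_1,\ldots,\beta_p)$. By the initialization, $\beta(\xi(k))=b$ for all $k$, and $\xi(k)$ stays in the subspace
\begin{equation*}
\cX:=\Big\{\xi:\sum_{i\in\cP}z_{ij}=0\ \ \forall j\in\cQ\Big\}=\{\xi:\hat z\in\ran\hat L\},
\end{equation*}
which every $M(k)$ maps into itself.

\emph{Step 2: convergence.} Let $\cK:=\cX\cap\ker\bar M$. By \eqref{eq:M}, a state $\xi\in\cX$ belongs to $\cK$ exactly when
\begin{equation}\label{eq:K}
\hat L\hat x=0,\qquad\Lc\hat y=0,\qquad\hat A^\top\hat y+k_I\hat z=0 .
\end{equation}
Since $\hat L\hat x=0$ implies $\Ls(k)\hat x=0$, every $M(k)$ vanishes on $\cK$. By Lemma~\ref{lem:hurwitz} in Section~\ref{sec:technical}, with $S=\hat L/q$, the map induced by $\bar M$ on $\cX/\cK$ is Hurwitz. Lemma~\ref{lem:average} then shows that, for all small $\alpha>0$, $\xi(k)$ converges exponentially to some $\xi^*\in\cK$.

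\emph{Step 3: the limit.} Let $\xi\in\cK$. Both graphs are connected, so the first two equations in \eqref{eq:K} say that all $x_i$ equal one vector $x$ and that $y_{ij}$ does not depend on $j$. Hence $qy_{ij}=A_ix-\beta_i(\xi)$. Summing the third equation over $i$ removes the $z_{ij}$ and leaves
\begin{equation*}
\sum_{i\in\cP}A_{ij}^\top\big(A_ix-\beta_i(\xi)\big)=0\qquad\forall j\in\cQ .
\end{equation*}
By \eqref{eq:normal}, $x$ is a LS solution for the observation vector $\beta(\xi)$. Taking $\xi=\xi^*$, for which $\beta(\xi^*)=b$ by Step~1, proves the theorem.
\end{proof}

\begin{remark}[Comparison with the original proof]
Steps~1 and~3 replace the optimization problem of \cite[Lemma~1]{Liu}, its KKT conditions and the error coordinates. Our two lemmas replace \cite[Lemmas~2, 3 and 6--9]{Liu}, and the saving has two sources. First, the eigenvalue $0$ is absent from the quotient, so we need not show that it is non-defective or follow it under perturbation. Second, we divide by $\alpha$ before perturbing, so we need no bound on how fast eigenvalues move. It is for such a bound that \cite{Liu} assumes diagonalizability of
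\begin{equation*}
\tilde M=\begin{bmatrix}
-\hat A^\top\hat A-\frac{k_P}{q}\hat L&\hat A^\top\Lc^{\frac12}&-\sqrt{\frac{k_I}{q}}\hat L^{\frac12}\\
\Lc^{\frac12}\hat A&-\Lc&0\\
\sqrt{\frac{k_I}{q}}\hat L^{\frac12}&0&0
\end{bmatrix}.
\end{equation*}
The assumption can fail. Take $p=q=n=2$, $A_1=A_2=[1\ \,0]$, $k_P=2$, $k_I=1$ and $e=(0,0,1,-1)$. Then $\hat Ae=0$ and $\hat Le=2e$, so $\tilde M$ acts on the span of $(e,0,0)$ and $(0,0,e)$ as the defective matrix $\left[\begin{smallmatrix}-2&-1\\1&0\end{smallmatrix}\right]$.
\end{remark}

\begin{remark}[On other schedules]
As observed in \cite{Liu}, the cyclic order is inessential. Our proof applies to any periodic schedule that transmits every portion at least once per period. One takes $S$ to be the mean of $\Ls(k)$ over a period, which is positive semi-definite with the same kernel and range as $\hat L$.
\end{remark}

\section{Tracking with time-varying observation vectors}\label{sec:tracking}

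Suppose now that the $b_{ij}$ depend on $k$. The tracking algorithm \cite[Algorithm~3]{Liu} starts from $y_{ij}(0)=-b_{ij}(0)$ and subtracts $\Delta b_{ij}(k)$ from the right-hand side of \eqref{eq:alg_y}. Thus
\begin{equation}\label{eq:track}
\xi(k+1)=\big(I+\alpha M(k)\big)\xi(k)-\big(0,\Delta\hat b(k),0\big).
\end{equation}

\begin{theorem}\label{thm:track}
For any $k_P,k_I>0$ and all sufficiently small $\alpha>0$, there are $\kappa_1,\kappa_2,\kappa_3>0$ and LS solutions $x^*(k)$ of $Ax=b(k)$ such that, for all $i\in\cP$ and $k\geq0$,
\begin{equation*}
\Vert x_i(k)-x^*(k)\Vert\leq\kappa_1e^{-\kappa_2k}\Vert\hat b(0)\Vert+\kappa_3\max_{l<k}\Vert\Delta\hat b(l)\Vert,
\end{equation*}
where an empty maximum is $0$.
\end{theorem}

\begin{proof}
The summations in Step~1 now give $\xi(k)\in\cX$ and $\beta(\xi(k))=b(k)$. The inputs in \eqref{eq:track} lie in $\cX$, so superposition and Lemma~\ref{lem:average} yield
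\begin{equation*}
|\xi(k)|_\cK\leq c\rho^k\Vert\hat b(0)\Vert+\frac{c}{1-\rho}\max_{l<k}\Vert\Delta\hat b(l)\Vert .
\end{equation*}
Define $\pi(\xi):=x_1+A^\dagger(\beta(\xi)-Ax_1)$. This vector is a LS solution for $\beta(\xi)$, and it equals $x_1$ if $x_1$ is already one. By Step~3, each linear map $\xi\mapsto x_i-\pi(\xi)$ therefore vanishes on $\cK$. Set $x^*(k):=\pi(\xi(k))$ and apply \eqref{eq:dist}.
\end{proof}

\section{Technical results}\label{sec:technical}

\subsection{The averaged map modulo its kernel}

\begin{lemma}\label{lem:hurwitz}
Let $k_P,k_I>0$ and let $S$ be symmetric and positive semi-definite. Put $\bar M=M[S]$, $\cX=\{\xi:\hat z\in\ran S\}$ and $\cK=\cX\cap\ker\bar M$. Then $\bar M$ induces a Hurwitz map on $\cX/\cK$.
\end{lemma}

\begin{proof}
By \eqref{eq:M_w}, $\bar M$ maps $\cX$ into itself. Extend scalars to the complex numbers, and suppose that $\xi\in\cX$ satisfies $\bar M\xi-\lambda\xi\in\cK$ with $\real\lambda\geq0$. We must show that $\xi\in\cK$, that is, that $(u,v,w):=\bar M\xi$ is zero.

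We have $\bar M(u,v,w)=\lambda(u,v,w)$. By \eqref{eq:M}, this gives
\begin{subequations}
\begin{gather}
\lambda u+\hat A^\top v+k_PSu+k_Iw=0,\label{eq:eig1}\\
\Lc v=\lambda\Lc\hat y,\qquad Su=\lambda S\hat x.\label{eq:eig2}
\end{gather}
\end{subequations}
From $\hat Au=v+\Lc\hat y$, $w=S\hat x$ and \eqref{eq:eig2},
\begin{equation*}
u^\ct\hat A^\top v=\Vert v\Vert^2+\lambda\,\hat y^\ct\Lc\hat y,\qquad u^\ct w=\bar\lambda\,\hat x^\ct S\hat x .
\end{equation*}
Multiply \eqref{eq:eig1} by $u^\ct$ and take real parts:
\begin{multline*}
(\real\lambda)\big(\Vert u\Vert^2+\hat y^\ct\Lc\hat y+k_I\hat x^\ct S\hat x\big)\\
+\Vert v\Vert^2+k_Pu^\ct Su=0 .
\end{multline*}
Every term is non-negative, so $v=0$ and $Su=0$. Thus $\hat Au=\Lc\hat y$, and $u$ is orthogonal to $\ran S$, which contains $S\hat x$ and $\hat z$. Multiplying \eqref{eq:M_u} by $u^\ct$ now gives
\begin{equation*}
\Vert u\Vert^2=-(\hat Au)^\ct\hat y=-\hat y^\ct\Lc\hat y\leq0 .
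\end{equation*}
Hence $u=0$, and then $w=0$ by \eqref{eq:eig1}.
\end{proof}

\subsection{Averaging over one period}

\begin{lemma}\label{lem:average}
Let $M(k)$ be a $q$-periodic sequence of linear maps of a Euclidean space $\cX$ into itself, all vanishing on a subspace $\cK$. Suppose that their mean induces a Hurwitz map on $\cX/\cK$. Then for every sufficiently small $\alpha>0$ there are $c>0$ and $\rho\in(0,1)$ such that each solution of \eqref{eq:sys}, started at any time $l$, satisfies
\begin{equation}\label{eq:decay}
|\xi(k)|_\cK\leq c\rho^{k-l}|\xi(l)|_\cK\qquad\forall k\geq l
\end{equation}
and converges exponentially to a point of $\cK$.
\end{lemma}

\begin{proof}
Let $N(k)$ be the map induced by $M(k)$ on $\cX/\cK$. One period acts on this quotient as
\begin{equation*}
\big(I+\alpha N(q-1)\big)\cdots\big(I+\alpha N(0)\big)=I+\alpha B(\alpha),
\end{equation*}
where $B$ is a polynomial and $B(0)=\sum_{k=0}^{q-1}N(k)$ is Hurwitz. By continuity, there are $\delta,R>0$ such that, for all small $\alpha$, every eigenvalue $\mu$ of $B(\alpha)$ has $\real\mu\leq-\delta$ and $|\mu|\leq R$. If also $0<\alpha<2\delta/R^2$, then
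\begin{equation*}
|1+\alpha\mu|^2\leq1-2\alpha\delta+\alpha^2R^2<1 .
\end{equation*}
The powers of $I+\alpha B(\alpha)$ therefore decay exponentially. The passage from time $l$ to time $k$ consists of whole periods and fewer than $2q$ further steps, which gives \eqref{eq:decay}.

By \eqref{eq:dist}, $\Vert\Delta\xi(k)\Vert\leq\alpha\Vert M(k)\Vert\,|\xi(k)|_\cK=O(\rho^k)$. Summing the increments, we find that $\xi(k)$ has a limit $\xi^*$ with $\Vert\xi(k)-\xi^*\Vert=O(\rho^k)$. Finally, $\xi^*\in\cK$ by \eqref{eq:decay}.
\end{proof}

\section{An explicit step size}\label{sec:step}

Theorems~\ref{thm:main} and~\ref{thm:track} are now proved, and neither depends on this section. Their proofs give no value for $\alpha_0$, while the formula in \cite[Lemma~9]{Liu} requires the eigenvalues and eigenvectors of a matrix assembled from all the data. For the cyclic schedule, norms alone suffice. The Lyapunov function below contains a primal-dual cross term, as in \cite{KCM,RWYSS}. We weight this term by the time since the last transmission, in the manner of sampled-data analysis \cite{NHT}.

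\begin{proposition}\label{prop:step}
Let $a:=\max_{i,j}\Vert A_{ij}\Vert$. The conclusion of Theorem~\ref{thm:main} holds for every $\alpha>0$ such that
\begin{align*}
\gamma_1&:=2-\alpha\big(\Vert L_{\textnormal c}\Vert+2qa^2\big)>0,\\
\gamma_2&:=2k_P-\alpha\big((q+2)k_I+2k_P^2\Vert L\Vert\big)>0 .
\end{align*}
\end{proposition}

\begin{proof}
Take a LS solution $x^\circ$, and let $\xi^\circ$ be the state with $x_i=x^\circ$, $y_{ij}=(A_ix^\circ-b_i)/q$ and $z_{ij}=-A_{ij}^\top y_{ij}/k_I$. By \eqref{eq:normal} and \eqref{eq:K}, $\xi^\circ\in\cK$, and $\beta(\xi^\circ)=b$. Hence $(x,y,z):=\xi-\xi^\circ$ solves \eqref{eq:sys} in $\cX$ with $\beta=0$. In other words, $z\in\ran\hat L$ and $s:=\hat Ax-y\in\ran\Lc$.

Let $P:=\diag(\sigma_jI_{pn_j})_{j\in\cQ}$ and $T:=\diag(\tau_jI_{pn_j})_{j\in\cQ}$, where $\tau_j(k):=((k-j)\bmod q)+1$. Then
\begin{equation*}
\Ls=\hat LP,\qquad\Delta T=I-qP,\qquad T^+\Ls=\Ls,
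\end{equation*}
and $I\preceq T\preceq qI$. Put $d:=x^\top\Ls x$. Since $\Delta s=\alpha\Lc y$ and $\Delta z=\alpha\Ls x$,
\begin{align*}
\Delta\big(\Vert x\Vert^2+s^\top\Lc^\dagger s\big)&=-2\alpha\big(\Vert y\Vert^2+k_Pd+k_Ix^\top z\big)\\
&\quad+\Vert\Delta x\Vert^2+\alpha^2y^\top\Lc y,\\
\Delta\big(z^\top\hat L^\dagger z\big)&=2\alpha x^\top Pz+\alpha^2d,\\
\Delta\big(x^\top Tz\big)&=x^\top(I-qP)z+\alpha d\\
&\quad+(\Delta x)^\top T^+z^+ .
\end{align*}
Define
\begin{equation*}
V:=\Vert x\Vert^2+s^\top\Lc^\dagger s+qk_Iz^\top\hat L^\dagger z+2\alpha k_Ix^\top Tz .
\end{equation*}
The terms in $x^\top z$ and $x^\top Pz$ cancel in $\Delta V$, leaving
\begin{multline*}
\Delta V=-2\alpha\big(\Vert y\Vert^2+k_Pd\big)\\
+\alpha^2\big(y^\top\Lc y+(q+2)k_Id\big)+E,
\end{multline*}
where $E:=\Vert\Delta x\Vert^2+2\alpha k_I(\Delta x)^\top T^+z^+$. We have $\Delta x+\alpha k_Iz^+=-\alpha h$ with $h:=\hat A^\top y+(k_P-\alpha k_I)\Ls x$. Using $T^+\succeq I$ and completing the square,
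\begin{equation*}
E\leq\alpha^2h^\top T^+h-\alpha^2k_I^2\Vert z^+\Vert^2 .
\end{equation*}
The condition $\gamma_2>0$ implies $\alpha k_I<k_P$, so $h^\top T^+h\leq2qa^2\Vert y\Vert^2+2k_P^2\Vert L\Vert d$. Therefore
\begin{equation}\label{eq:dissipation}
\Delta V\leq-\alpha\gamma_1\Vert y\Vert^2-\alpha\gamma_2d-\alpha^2k_I^2\Vert z^+\Vert^2 .
\end{equation}
By the arithmetic-geometric mean inequality, $\gamma_2>0$ also implies $\alpha^2qk_I\Vert L\Vert<1$. Consequently $V\geq0$, because
\begin{align*}
\Vert x\Vert^2+2\alpha k_Ix^\top Tz&\geq-(\alpha qk_I)^2\Vert z\Vert^2\\
&\geq-(\alpha qk_I)^2\Vert L\Vert\,z^\top\hat L^\dagger z .
\end{align*}

Summing \eqref{eq:dissipation} shows that $y$, $z$ and $\Ls x$ tend to zero, and hence so does $\Delta\xi$. Let $\Phi$ be the transition matrix of \eqref{eq:sys} from time $0$ to time $q$. Then
\begin{equation*}
\Phi^r\big(\xi(q)-\xi(0)\big)=\xi(rq+q)-\xi(rq)\to0 .
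\end{equation*}
On the invariant subspace $\{\eta:\Phi^r\eta\to0\}$, the spectral radius of $\Phi$ is less than $1$. These differences thus decay exponentially, and $\xi(rq)$ converges exponentially to some $\xi^*\in\cX$. Since $\Delta\xi\to0$, we obtain successively $M(0)\xi^*=0,\ldots,M(q-1)\xi^*=0$. So $\xi^*\in\cK$, and the whole sequence $\xi(k)$ converges exponentially to $\xi^*$. Step~3 in the proof of Theorem~\ref{thm:main} identifies the limit.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Modulo its fixed points, the DT-SD-LS algorithm is a periodic linear recursion with a Hurwitz average. Together with two conservation laws, this gives the convergence and tracking theorems of \cite{Liu} for all data and all positive gains, with no diagonalizability assumption. Proposition~\ref{prop:step} provides admissible step sizes, but we do not claim that its range is sharp, and it does not determine which gains and step size converge fastest.

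\end{document}
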